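# Cyclic Refitting: The Computational Limit of Clean Sample Selection in Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for learning with noisy labels alternate between fitting a model and deciding which labels to trust. We ask how many clean samples an efficient algorithm can select at a given False-Selection-Rate (FSR). Our setting has two Gaussian classes with unknown covariance, unknown asymmetric label noise, and a sample size $n$ proportional to the dimension $p$. We first show that a cycle of leave-one-out least-squares refits controls the FSR asymptotically without clean data, and we compute its power. Our main result is a reduction: any selector with more power yields an algorithm for clustering isotropic Gaussian mixtures from a linear number of samples. If that problem is exponentially hard, the cycle is optimal among *all* polynomial-time algorithms. The assumption contains no threshold constant, yet the resulting limit is exact. For labels flipped with probability $(1-\lambda)/2$ and small $\lambda$, efficient selection jumps from no power to oracle power at $n/p\sim(2/9)^{1/3}a^{-4}\lambda^{-4/3}$, where $a^2$ is the $R^2$ of the clean linear model.

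## 1 Introduction

Large training sets are rarely labeled without error, and flexible models fit the errors along with the signal. A common remedy is a cycle: fit a model, use it to judge the labels, and fit again [1], [2], [3]. Each half of the cycle helps the other, but each also inherits the other's mistakes. When the cycle stalls, it is unclear whether a better method would go further. This raises a basic question: *how many clean samples can an efficient algorithm select at a given error rate, and does a cycle reach that number?*

**Preliminary.** Scalable Penalized Regression (SPR) [2] relates labels to features through $Y=X\beta+\gamma+\varepsilon$, where the nonzero rows of $\gamma$ mark the noisy labels. It is motivated by the leave-one-out residual test, and its recovery guarantee needs an irrepresentable condition. Knockoffs-SPR, due to Wang, Fu and Sun [1], compares each label with a permuted one in order to bound the FSR, the expected fraction of noisy samples among those selected. That work does not bound the power of the method, or say what power is attainable.

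**Cyclic refitting.** We study these questions when the classes are Gaussian with an arbitrary common covariance. Our algorithm alternates leave-one-out regression with a soft correction of the labels. It is an instance of approximate message passing (AMP) [6], [7], and its power is determined by the first fixed point of a scalar recursion.

**Optimality.** Exhaustive search can go far beyond this fixed point, so the obstacle is computational. AMP is conjectured to be optimal among efficient algorithms in many such problems. The published lower bounds that match it cover first-order methods [11] or low-degree polynomials [12], [13], [14]. We give a reduction that applies to every algorithm. It starts from a mixture whose first two moments reveal nothing about the hidden direction, and builds a noisily labeled dataset around it. The reduction already knows everything that the cycle could learn from this dataset, so any further progress clusters the original mixture.

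**Contributions.**

- **Algorithmically**, we give a selector that needs no clean data or noise rates, controls the FSR asymptotically, and has explicit power (Theorem 1).
- **Theoretically**, we prove that exceeding this power is at least as hard as a clustering problem far below its conjectured threshold (Theorem 2).
- **Quantitatively**, we find the sharp sample size for heavy noise. It scales as $p\lambda^{-4/3}$, whereas a single refit needs $p\lambda^{-2}$ (Theorem 3).

**Scope.** The reduction is unconditional. The optimality it implies rests on Assumption 1. All results are asymptotic and concern two classes with fixed features.

**Logistics.** Section 2 presents the cycle, Section 3 the reduction, and Section 4 the threshold. Section 5 discusses earlier work and Section 6 concludes. Proofs are in the appendix.

## 2 Clean Sample Selection

### 2.1 Problem Setup

The triples $(x_i,y_i,y_i^*)$, $i\le n$, are i.i.d., and only $(x_i,y_i)$ is observed. The true label $y^*\in\{\pm1\}$ takes both values with positive probability. The observed label $y$ is $y^*$ flipped with probability $\rho_{y^*}\in(0,1/2)$. Given both labels,
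$$x\sim\mathcal N(y^*\mu,\Sigma),\qquad \mu^\top\Sigma^{-1}\mu=a^2/\sigma^2,\qquad a^2+\sigma^2=1.$$
The number $a\in(0,1)$ and the law of $(y^*,y)$ are fixed, while $n/p\to\alpha\in(1,\infty)$. Otherwise $\mu\in\mathbb R^p$ and $\Sigma\succ0$ are arbitrary. The population regression of $y^*$ on $x$ has mean squared residual $\sigma^2$.

An invertible linear map sends $x$ to a vector with first coordinate $z=ay^*+\sigma g$, where $g\sim\mathcal N(0,1)$, and with independent standard Gaussian remaining coordinates. Put $Z=(z_i)_{i\le n}$. Given $(y^*,y,Z)$, the column space $\mathcal V$ of the feature matrix $X$ is therefore uniform among the $p$-dimensional subspaces containing $Z$. Let $H$ be the orthogonal projector onto $\mathcal V$.

A selector outputs $\hat{\mathcal C}\subseteq\{1,\dots,n\}$. Its false selection proportion and power are
$$\mathrm{FSP}=\frac{\#\{i\in\hat{\mathcal C}:y_i\ne y_i^*\}}{|\hat{\mathcal C}|\vee1},\qquad \mathrm{Pow}=\frac{\#\{i\in\hat{\mathcal C}:y_i=y_i^*\}}{n},$$
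and $\mathrm{FSR}=\mathbb E\,\mathrm{FSP}$.

**Notation.** Scalar functions act entrywise on vectors. The letters $g$ and $G$ denote standard Gaussian variables, vectors or matrices. $P_K$ and $P_K^\perp$ project onto a subspace $K$ and its complement. For matrices, $\|\cdot\|$ is the operator norm. For vectors, $f\approx f'$ means $\|f-f'\|/\sqrt n\to0$ in probability. As is usual for reductions between Gaussian problems, we ignore rounding.

### 2.2 Clean Sample Selection via Cyclic Refitting

Consider one sample for which we see $y$ and a score $o=sz+\sqrt s\,g'$ of strength $s\ge0$. Put $h=a/(1+s\sigma^2)$ and $\Gamma=\sigma^2/(1+s\sigma^2)$. Given $(y^*,y,o)$, we have $z\sim\mathcal N(hy^*+\Gamma o,\Gamma)$. Also
$$m_s(y,o):=\mathbb E[y^*\mid y,o]=\tanh\Big(ho+\tfrac12\log\frac{\mathbb P(y^*=1\mid y)}{\mathbb P(y^*=-1\mid y)}\Big),$$
$$\eta_s(y,o):=\mathbb E[z\mid y,o]=hm_s+\Gamma o,\qquad V:=\mathrm{Var}(z\mid y,o)=\Gamma+h^2(1-m_s^2).$$
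Define
$$M(s)=\mathbb EV,\qquad D(s)=\frac1{M(s)}-1-s,\qquad s_0=0,\qquad s_{j+1}=(\alpha-1)D(s_j).\tag{1}$$

The identity $M'=-\mathbb EV^2$ [10] gives $D'=\mathbb EV^2/M^2-1$, which is positive for $s>0$. Moreover $D(0)>0$ because $\mathbb E[yz]>0$, and $D\le a^2/\sigma^2$ because $M\ge\Gamma$. Hence $s_j$ increases strictly to the least fixed point $s_*$ of (1).

The fixed point $s_*$ is nondecreasing in $\alpha$. We write $s_*^+$ for its right limit in $\alpha$. Thus $s_*^+=s_*$ for all but countably many $\alpha$.

The matrix $(\alpha H-I)/(\alpha-1)$ computes leave-one-out predictions with every leverage replaced by the average $1/\alpha$. The algorithm applies it repeatedly to corrected labels.

> **Algorithm 1: Cyclic refitting.** Input: $X$, $y$, a level $q$, and a number of rounds $t\ge1$.
>
> 1. Compute $o^\circ=(\alpha H-I)y$. Find $L,L'>0$ such that $L+L'g$ has the same mean absolute value and mean square as the entries of $o^\circ$.
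> 2. Estimate $\mathbb Ey$, $\mathbb Ey^*$ and $\mathbb E[yy^*]$ by the averages of $y_i$, $o_i^\circ/L$ and $y_io_i^\circ/L$. Estimate $a^2$ by $L/((\alpha-1)\mathbb E[yy^*])$. Use these estimates below.
> 3. Set $\hat o_0=0$. For $j<t$, set $\hat o_{j+1}=(\alpha H-I)\big(\eta_{s_j}(y,\hat o_j)/M(s_j)-\hat o_j\big)$.
> 4. Sort the samples by increasing $\hat\ell_i=(1-y_im_{s_t}(y_i,\hat o_{t,i}))/2$. Return the longest initial segment whose average $\hat\ell_i$ is at most $q$.

The last step is the thresholding rule of Sun and Cai [9].

### 2.3 The Theory of FSR Control and Power

For $s>0$, the posterior probability of a wrong label is $\ell=(1-ym_s)/2$. It has no atoms and has support $[0,1]$. For $q\in(0,1)$, let $\theta\in(q,1]$ be the largest number with $\mathbb E[(\ell-q)\mathbf 1\{\ell\le\theta\}]\le0$, and put
$$\Pi(s,q)=\mathbb E[(1-\ell)\mathbf 1\{\ell\le\theta\}].$$
This function is continuous. Its limit $\Pi(\infty,q)$ is the power of the same rule for an oracle that knows $\mu$ and $\Sigma$.

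**Theorem 1 (FSR control and power).** *For fixed $t$ and every sequence $(\mu,\Sigma)$, Algorithm 1 satisfies $\mathrm{FSP}\le q+o_P(1)$ and $\mathrm{Pow}\to\Pi(s_t,q)$ in probability. In particular, $\limsup\mathrm{FSR}\le q$.*

A fixed number of rounds therefore brings the power arbitrarily close to $\Pi(s_*,q)$.

## 3 Optimal Clean Sample Selection

### 3.1 Isotropic Clustering

A *tag* is a bounded random pair $(m,b)$ with $|m|<1$ and $\operatorname{ess\,sup}b^2(1-m^2)<1$. Draw $n$ independent tags, and then hidden signs $y_i^*$ with means $m_i$. Put
$$w_i=b_i(y_i^*-m_i)+\sqrt{1-b_i^2(1-m_i^2)}\;g_i.$$
For a uniform unit vector $v_0\in\mathbb R^k$, the algorithm receives the tags and
$$U=wv_0^\top+G(I-v_0v_0^\top)\in\mathbb R^{n\times k}.$$
Given its tag, each row is a mixture of two Gaussians with known weights, *mean zero and identity covariance*. An output $\hat y\in[-1,1]^n$ has *advantage* $\delta_0$ if $\sum_i\hat y_i(y_i^*-m_i)\ge\delta_0n$.

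**Assumption 1.** *For every tag law and all constants $C_0\ge1$ and $\delta_0>0$, there is $\epsilon>0$ with the following property. When $k=\lfloor n/C_0\rfloor$, every polynomial-time algorithm has advantage $\delta_0$ with probability less than $e^{-\epsilon n}$ for all large $n$.*

For $m=0$ and constant $b$, this is the model of Davis, Díaz and Wang [5]. They conjecture that efficient algorithms cannot beat random guessing when $n\ll k^2$. Assumption 1 is stronger in allowing unequal weights and in requiring an exponentially small success probability. It is weaker in concerning only $n=O(k)$.

For models with two matching moments, the known lower bounds point to a sample size of at least $k^{3/2}$ [15]. Lattice attacks [17] need almost noiseless $w_i$, which the definition of a tag excludes. The standard low-degree calculation [15], [16] also predicts exponential hardness.

**Proposition 1 (Evidence).** *Let $k=\lfloor n/C_0\rfloor$, and take as null model a standard Gaussian $U$ independent of the tags. For some $\epsilon>0$, the projection of the likelihood ratio onto polynomials in $U$ of degree at most $\epsilon n$, with tag-dependent coefficients, has norm $1+o(1)$.*

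### 3.2 The Reduction

Call $\alpha$ *stable* if $(\alpha-1)D'(s_*)<1$. We describe the reduction for stable $\alpha$, and the appendix removes this restriction. From now on, $h,\Gamma,o,m,\eta,V$ refer to $s=s_*$.

The part of $z$ that the cycle fails to learn is
$$\Delta=z-\eta=h(y^*-m)+\sqrt\Gamma\,g.$$
Put $\kappa^2=\mathbb EV/\mathbb EV^2$ and $u=\kappa^2V$. Since $\mathbb E(u-1)^2=1-M^2/\mathbb EV^2$, stability is equivalent to
$$\alpha\,\mathbb E(u-1)^2<1.\tag{2}$$

Fix a small $\tau>0$ and put $\bar\tau=\sqrt{1-\tau^2}$. Cut the range of $u$ into finitely many intervals of length at most $\tau^3$, and let $\underline u$ be the left endpoint of the interval containing $u$. Samples in the same interval form a *block*. We index blocks by $l$ and write $n_l$ for their sizes. Define
$$\omega_i=\frac{\underline u_i-\tau^2}{\bar\tau^2},\qquad \omega_{n+i}=1+\frac{u_i-\underline u_i}{\tau^2},\qquad b_i=\frac{\kappa h}{\bar\tau^2\sqrt{\omega_i}}\qquad(i\le n).\tag{3}$$
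All three are functions of $m_i$, and $\bar\tau^2\omega_i+\tau^2\omega_{n+i}=u_i$.

We have $b_i^2(1-m_i^2)=(u_i-\kappa^2\Gamma)/(\bar\tau^4\omega_i)$ and $\omega_{n+i}\in[1,1+\tau]$. So for small $\tau$ the pair $(m_i,b_i)$ is a tag, and by (2) the limit of $p^{-1}\sum_{i\le2n}(\omega_i-1)^2$ is less than $1$.

The reduction receives a clustering instance with this tag law. It has an integer parameter $t$ and three steps.

**Step i): Restoring the variances.** Run this step with $p-t$ in place of $p$. Draw a standard Gaussian $A\in\mathbb R^{2n\times p}$ with halves $A^{(1)},A^{(2)}\in\mathbb R^{n\times p}$. Put
$$T=\mathrm{diag}(\omega_i^{-1}-1),\qquad \beta=1+\frac1p\sum_{i\le2n}(\omega_i-1),\qquad \Lambda=\beta I+\frac1pA^\top TA.\tag{4}$$
Draw $B\in\mathbb R^{p\times k}$ with independent $\mathcal N(0,(p\Lambda)^{-1})$ columns.

For block $l$, let $A_l$ and $U_l$ be the corresponding rows of $A^{(1)}$ and $U$, and let $\omega_{(l)}$ be their common value of $\omega_i$. Let $P_l$ project onto the column space of $A_lB$, and let $F_l$ be a uniform orthonormal $k$-frame in its complement. Set
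$$\hat U_l=\bar\tau\,\omega_{(l)}^{-1/2}A_lB+\tau G_l,\qquad \tilde U_l=P_l\hat U_l+F_l\big(U_l^\top U_l-\hat U_l^\top P_l\hat U_l\big)^{1/2}.\tag{5}$$
Then $\tilde U_l$ and $U_l$ have the same Gram matrix. Draw $O_l$ uniformly among orthogonal matrices with $O_l\tilde U_l=U_l$, and put $O=\bigoplus_lO_l$. Let $\mathcal S$ be the column space of $\bar\tau OA^{(1)}+\tau A^{(2)}$.

**Step ii): Planting a run of the cycle.** Draw each $(y_i,o_i)$ from its conditional law given $m_i$. Put $c_j=\sqrt{s_j-s_{j-1}}$. In the score model, $o$ can be written as $\sum_{j\le t}c_jr_j$ plus a further score of strength $s_*-s_t$ with independent noise, where
$$r_j=c_jZ+g_j.\tag{6}$$
Since $o$ is sufficient, the law of $(r_1,\dots,r_t)$ given $o$ is an explicit Gaussian that does not involve $Z$. Draw $r$ from this law, and define
$$o_j=\sum_{i\le j}c_ir_i,\qquad f_j=\frac{\eta_{s_j}(y,o_j)}{M(s_j)}-o_j,\qquad K_j=\mathrm{span}(f_0,r_1,\dots,f_{j-1},r_j).\tag{7}$$
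Let $E_j=K_j\cap K_{j-1}^\perp$, which is a plane, and put $K=K_t$. Let $\mathcal V$ be the sum of $P_K^\perp\mathcal S$ and one uniformly random line from each $E_j$.

**Step iii): Calling the selector.** Put $X=QW^{1/2}$, where $Q$ is a uniform orthonormal basis of $\mathcal V$ and $W\sim\mathrm{Wishart}_p(n-1)$. Run the selector on $(X,y)$, and output $\hat y_i=y_i\mathbf 1\{i\in\hat{\mathcal C}\}$.

The reduction aborts if any of these operations is undefined.

### 3.3 Statistical Analysis about the Reduction

**Variances.** The entries of $w$ have unit variance, whereas those of $\Delta$ do not. Rescaling the rows of $U$ would distort all $k$ directions. Step i) instead draws an undistorted matrix first, and uses $\Lambda$ to find many directions along which it already has the desired variances. It then rotates these directions onto $U$. Such directions exist under (2). The matrix $A^{(2)}$ supplies the small variation of $u$ within blocks.

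**Means.** Step ii) produces a subspace containing $P_K^\perp\Delta$, whereas a true dataset would contain $P_K^\perp Z$. The difference is $P_K^\perp\eta$. It is small when $t$ is large, because the cycle has almost converged.

### 3.4 Optimality of Cyclic Refitting

**Theorem 2 (Optimality).** *Fix $a$, the law of $(y^*,y)$, $\alpha>1$, $q\in(0,1)$ and $\delta>0$. There exist a tag law, constants $C_0$ and $\delta_0>0$, and a distribution of $(\mu,\Sigma)$ for each $n$, such that the following holds.*

*Suppose that a selector achieves*
$$\mathrm{FSP}\le q\quad\text{and}\quad\mathrm{Pow}\ge\Pi(s_*^+,q)+\delta\tag{8}$$
*with probability not tending to zero. Then for every $\epsilon>0$ there is an algorithm for isotropic clustering with $k=\lfloor n/C_0\rfloor$ that has advantage $\delta_0$ with probability at least $e^{-\epsilon n}$, for infinitely many $n$. It makes one call to the selector and polynomially many other operations.*

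*Hence, under Assumption 1, every polynomial-time selector achieves (8) with probability $o(1)$.*

The selector may know $a$, the noise rates and the distribution of $(\mu,\Sigma)$. It may train any network on the features, with any number of rounds of selection. Under Assumption 1, Theorems 1 and 2 identify $\Pi(s_*,q)$ as the exact limit of efficient selection, for all but countably many $\alpha$. The limit concerns the realized FSP and power. A selector constrained only in expectation may also randomize between levels.

## 4 Learning with Heavy Noise

Let the classes be balanced, and let both flip rates equal $(1-\lambda)/2$. We let $\lambda\to0$ after $n\to\infty$, and put
$$\alpha_c=(2/9)^{1/3}\,a^{-4}\lambda^{-4/3}.$$

**Theorem 3 (Sharp threshold).** *Fix $a$, $q<1/2$ and $\delta\in(0,1)$. As $\lambda\to0$:*

1. *If $\alpha\ge(1+\delta)\alpha_c$, then $\Pi(s_*,q)-\Pi(\infty,q)\to0$, and $\Pi(\infty,q)$ stays bounded away from zero.*
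2. *If $\alpha\le(1-\delta)\alpha_c$, then $\Pi(s_*^+,q)\to0$.*

Above the threshold, the cycle matches the oracle. Below it, under Assumption 1, no efficient selector has non-negligible power at level $q$. A single refit gives $s_1\sim(\alpha-1)a^2\lambda^2$, so it needs $\alpha$ of order $\lambda^{-2}$. Repeating the refit thus improves the exponent from $2$ to $4/3$.

Some computational assumption is necessary. The next statement adapts the Max-Cut estimator of [5].

**Proposition 2 (Exhaustive search).** *For every $\alpha\ge2$ and $\lambda>0$, an exponential-time selector has $\mathrm{FSP}=O(\sigma^2)$ and misses $O(\sigma^2n)$ clean samples, with probability tending to one. The implied constants are absolute.*

## 5 Related Work

### 5.1 Learning with Noisy Labels

The FSR criterion and the regression view of selection come from [1], [2]. The closest analysis of a cycle is by Javanmard, Das, Epasto and Mirrokni [4]. For two classes with known spherical covariance, they find the best way to combine labels and predictions within an AMP retraining scheme. We allow unknown covariance, and our comparison class contains all efficient algorithms. Yi et al. [20] study how label quality affects computation in a statistical query model for sparse detection.

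### 5.2 Message Passing

Step 3 of Algorithm 1 is orthogonal, or vector, AMP [6], [7]. Its analysis uses Bolthausen's conditioning method [8], and we claim no novelty for these tools. AMP is optimal among first-order methods with a fixed number of steps [11]. In rank-one matrix estimation it is optimal among polynomials of constant degree [12], and recent work treats growing degree [13], up to $o(n)$ [14]. Li [13] also conditions on an auxiliary Gaussian channel. Those bounds are unconditional and restrict the algorithm. Theorem 2 needs an assumption and restricts only the running time.

### 5.3 Reductions

Random rotations appear in reductions to sparse PCA [18], and planting below a spectral threshold appears in [19]. Condition (2) and the weights in $T$ are those of the optimal spectral method for weak recovery [21]. Our reduction differs from [18], [19] in two respects. **i)** It turns hardness at an unspecified linear sample size into an exact threshold. **ii)** It applies where partial recovery is easy, and determines how much can be recovered.

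## 6 Conclusion

For two Gaussian classes, cyclic refitting selects as many clean samples as any efficient method, provided that isotropic clustering is exponentially hard at linear sample size. It remains open to extend the reduction to more classes, and to base it on an assumption about constant success probability.

## Appendix A: Optimality Theorem

Lemma 1 concerns Step ii), Lemmas 2 and 3 concern Step i), and Lemma 4 concerns Step iii).

Given $(y,Z,r_1,\dots,r_t)$, form $E_j$ and $K$ by (7). Let $\mathcal K(y,Z,r)$ be the law of the subspace spanned by the vectors $P_{E_j}Z$ and a uniform $(p-t)$-dimensional subspace of $K^\perp$ containing $P_K^\perp Z$.

**Lemma 1 (A run of the cycle).** *Fix $t$. On an extension of the model of Section 2.1, there are independent standard Gaussian vectors $g_1,\dots,g_t$, independent of $(y^*,y,Z)$, and scalars $\hat c_j\to c_j$ in probability, with the following properties. Put $\hat r_j=\hat c_jZ+g_j$ and use $\hat r$ in (7).*

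*(a) $(\alpha H-I)f_{j-1}\approx o_j$ for $j\le t$.*

*(b) Up to $o(1)$ in total variation, $\mathcal V$ has conditional law $\mathcal K(y,Z,\hat r)$ given $(y^*,y,Z,\hat r)$.*

*(c) With $r$ as in (6), uniformly over measurable sets $\mathcal A$,*
$$\mathbb P\big((y^*,y,Z,\hat r)\in\mathcal A\big)\le e^{o(n)}\,\mathbb P\big((y^*,y,Z,r)\in\mathcal A\big)+o(1).$$

*Proof.* First consider one coordinate of the exact channel (6). Write $M_j=M(s_j)$, $D_j=D(s_j)$ and $e_j=z-\eta_{s_j}(y,o_j)$. By sufficiency, $e_j$ is orthogonal in $L^2$ to every function of $(y,r_1,\dots,r_j)$. So for $i\le j$,
$$\mathbb E[e_jz]=\mathbb E[e_je_i]=M_j,\qquad\mathbb E[e_jg_i]=-c_iM_j.$$
It follows that
$$\Psi_j:=f_j-D_jz=z-\sum_{i\le j}c_ig_i-e_j/M_j$$
is orthogonal to $z$ and to every $g_i$. For $i\le j$ we also get $\mathbb E[\Psi_j\Psi_i]=-\mathbb E[\Psi_je_i]/M_i=D_i$.

Put $f_{-1}=0$ and $d_j=c_j^2/(\alpha-1)>0$. Then
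$$\phi_j:=f_{j-1}-f_{j-2}=d_jz+\psi_j,\qquad\mathbb E\psi_j^2=d_j,\tag{9}$$
where $z,\psi_1,g_1,\psi_2,g_2,\dots$ are pairwise orthogonal.

We now construct $\hat r_j$ by induction. Suppose that $K_{j-1}$ is $H$-invariant, and that given the past, $\mathcal V\cap(K_{j-1}+\mathbb RZ)^\perp$ is uniform of dimension $p-j$ in $(K_{j-1}+\mathbb RZ)^\perp$. The functions $\eta_s$ are Lipschitz and $\hat c_i\to c_i$ for $i<j$. So all vectors built so far are $\approx$ their versions in the exact channel, whose normalized inner products converge by the law of large numbers.

Let $\phi_\perp$ be the component of $\phi_j$ orthogonal to $K_{j-1}$ and $Z$. By (9), $\phi_\perp\approx\psi_j$. Rotation invariance gives
$$H\phi_\perp=\vartheta\phi_\perp+\sqrt{\vartheta(1-\vartheta)}\,\|\phi_\perp\|\frac{g_\perp}{\|g_\perp\|}.\tag{10}$$
Here $\vartheta\sim\mathrm{Beta}\big(\frac{p-j}2,\frac{n-p-j+1}2\big)$, and $g_\perp$ is the component of a fresh Gaussian $g_j$ orthogonal to $K_{j-1}$, $Z$ and $\phi_j$. The variables $\vartheta$ and $g_j$ are independent of each other and of the past. Given them, the unexposed part of $\mathcal V$ is again uniform.

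Since $\vartheta\to1/\alpha$ and $HZ=Z$, we obtain
$$(\alpha H-I)\phi_j\approx(\alpha-1)d_jZ+\sqrt{(\alpha-1)d_j}\,g_j=c_j(c_jZ+g_j).\tag{11}$$

Let $Z'$ and $Z''$ be the components of $Z$ orthogonal to $K_{j-1}$ and to $K_{j-1}+\mathbb R\phi_j$. Both have squared norm at least $(M_{j-1}-o_P(1))n$, because $e_{j-1}$ is asymptotically orthogonal to the larger space. Reducing (10) modulo $K_{j-1}+\mathbb R\phi_j$ shows that $H\phi_j$ is congruent to a nonzero multiple of $\hat c_jZ+g_j$, where
$$\hat c_j=J\sqrt{\frac{1-\vartheta}\vartheta}-\frac{\langle g_j,Z''\rangle}{\|Z''\|^2},\qquad J=\frac{\langle\phi_j,Z'\rangle\,\|g_\perp\|}{\|Z'\|^2\,\|\phi_\perp\|}.$$
We have $J\to\sqrt{d_j}$, so $\hat c_j\to c_j$. Also $K_j=K_{j-1}+\mathrm{span}(\phi_j,H\phi_j)$ is exactly $H$-invariant. This completes the induction, and summing (11) proves (a).

The plane $E_j$ is $H$-invariant, and $H$ is not scalar on it. So $\mathcal V\cap E_j$ is a line. This line contains $P_{E_j}Z$, which is nonzero when $J\ne0$. Since $P_K^\perp Z\in\mathcal V$ and the unexposed part is uniform, (b) follows.

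For (c), note that $J$ does not depend on $\vartheta$, and that $\sqrt{(1-\vartheta)/\vartheta}$ has density $O(\sqrt n)$. Restrict to the event that $\|Z\|\ge\sqrt n/2$ and that $J\ge\sqrt{d_j}/2$ at every step. Given the past and $g_j$, the coordinate of $\hat r_j$ along $Z/\|Z\|$ then has bounded density. Its other $n-1$ coordinates are those of $g_j$.

On this event, the density of $\hat r$ given $(y^*,y,Z)$ is therefore at most
$$C\exp\Big(\sum_{j\le t}\frac{\langle\hat r_j-c_jZ,Z\rangle^2}{2\|Z\|^2}\Big)$$
times the density of $r$. The exponent is $o_P(n)$, which proves (c). ∎

**Lemma 2 (Spectrum).** *Suppose that $\omega_i\in[c,1/c]$ and $p^{-1}\sum_{i\le2n}(\omega_i-1)^2\le1-c$ for some $c>0$. Let $A=\zeta v^\top+G(I-vv^\top)$, where $v$ is a unit vector and $\zeta\sim\mathcal N(0,\mathrm{diag}\,\omega)$. Define $\Lambda$ by (4). There is $c_1>0$ such that, for each $\epsilon>0$, the following hold outside an event of exponentially small probability, uniformly in $\omega$:*
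$$\|A\|\le\sqrt n/c_1,\qquad\Lambda\succeq c_1I,$$
$$\Big|\log\det\Lambda-p(\beta-1)+\sum_i\log\omega_i\Big|\le\epsilon n,\qquad\sum_i\Big|\frac{(A\Lambda^{-1}A^\top)_{ii}}p-\omega_i\Big|\le\epsilon n.$$

*Proof.* It suffices to prove the claims with probability tending to one. Indeed, moving the underlying Gaussian variables by $\epsilon'\sqrt n$ in Euclidean norm changes $A/\sqrt n$, $\Lambda$ and $A\Lambda^{-1}A^\top/p$ by $O(\epsilon')$ in operator norm. Gaussian concentration then gives exponential bounds. By passing to subsequences, we may assume that the empirical law of $\omega$ converges. The bound on $\|A\|$ is standard.

First take $A=G$, and write $T_i$ for the diagonal entries of $T$. Put
$$F(x)=\frac1x-\frac1p\sum_i\frac{T_i}{1+xT_i},\qquad\text{so that}\qquad x^2F'(x)=-1+\frac1p\sum_i\Big(\frac{xT_i}{1+xT_i}\Big)^2.$$
Each square increases with $x$ and equals $(1-\omega_i)^2$ at $x=1$. Hence $F$ decreases on $(0,1]$. Also $F(1)=\beta$, and $F(x_0)\le\beta-c'$ for some constants $x_0>1$ and $c'>0$ with every $1+x_0T_i$ bounded away from zero.

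Gordon's min-max inequality (see [22]) states, in the form we need, that for compact $\mathcal Z\subset\mathbb R^{2n}$,
$$\mathbb P(Gv\in\mathcal Z\text{ for some unit }v)\le2\,\mathbb P(\mathrm{dist}(g,\mathcal Z)\le\|g'\|),$$
where $g\in\mathbb R^{2n}$ and $g'\in\mathbb R^p$ are independent. If $\|\xi-g\|\le\|g'\|$, minimizing $T_i\xi_i^2+(\xi_i-g_i)^2/x_0$ in each coordinate gives
$$\xi^\top T\xi\ge\sum_i\frac{T_ig_i^2}{1+x_0T_i}-\frac{\|g'\|^2}{x_0}=-p\,(F(x_0)+o_P(1)).$$
Therefore $\Lambda\succeq(c'-o_P(1))I$.

By the Marchenko–Pastur theorem for real diagonal $T$ [23], the limiting Stieltjes transform $S$ of $G^\top TG/p$ solves $F(S(\xi))=-\xi$. To the left of the spectrum, $S$ is continuous and increases from zero. Hence, for $0<x\le1$,
$$p^{-1}\mathrm{tr}\big(F(x)I+G^\top TG/p\big)^{-1}=x+o_P(1).$$
Integrating in $x$ and matching the two sides as $x\to0$ gives
$$\frac1p\log\det\big(F(x)I+G^\top TG/p\big)=xF(x)-1-\log x+\frac1p\sum_i\log(1+xT_i)+o_P(1).$$
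At $x=1$ this is the determinant claim.

Removing row $i$ and applying the Sherman–Morrison formula gives $(G\Lambda^{-1}G^\top)_{ii}/p=1/(1+T_i)+o_P(1)=\omega_i+o_P(1)$. These entries are uniformly bounded with probability tending to one, so the last claim follows by averaging.

For the stated $A$, rotate so that $A=[\zeta,G]$, and let $\Lambda_G$ be the block of $\Lambda$ belonging to $G$. Since $\zeta$ is independent of $G$, the Schur complement is
$$\beta+\frac{\zeta^\top T\zeta}p-\frac{\zeta^\top TG\Lambda_G^{-1}G^\top T\zeta}{p^2}=1-\frac1p\sum_i(1-\omega_i)^2+o_P(1)\ge c-o_P(1).$$
As $\|\Lambda\|$ is bounded, $\Lambda\succeq c_1I$. The extra column changes the other two statistics by $O(1)$. ∎

Call $\mathcal S$ *ideal* if, given $(y^*,m,\Delta)$, it is uniform among the subspaces of its dimension that contain $\Delta$.

**Lemma 3 (Restoring the variances).** *Let $\alpha$ be stable, and let $k=\lfloor n/C_0\rfloor$ for a large enough constant $C_0$. For every $\epsilon>0$ there is $c_\epsilon>0$, not depending on $t$, such that for all large $n$ and every event $\mathcal A$ determined by $(y^*,m,\mathcal S)$,*
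$$\mathbb P_{\rm ideal}(\mathcal A)\le e^{\epsilon n}\,\mathbb P_{\rm Step\ i}(\mathcal A)+e^{-c_\epsilon n}.$$

*Proof.* Condition on the tags. Outside an exponentially unlikely event, the hypotheses of Lemma 2 hold and every block has size linear in $n$. Step i) is invariant in law under right rotations of $U$. So we may take $v_0$ to be the first basis vector, and then $w$ is the first column of $U$.

*The target law.* Given $w$, draw a uniform unit vector $v\in\mathbb R^p$, and put
$$\zeta_i=\sqrt{\omega_i}\,(\bar\tau w_i+\tau g_i),\qquad\zeta_{n+i}=\sqrt{\omega_{n+i}}\,g_{n+i},\qquad A=\zeta v^\top+G(I-vv^\top).$$
Call the resulting law $\mathbb M(\cdot\mid w)$.

By (3), the $i$th entry of $(\bar\tau A^{(1)}+\tau A^{(2)})v$ is $\kappa h(y_i^*-m_i)$ plus independent Gaussian noise, and it has total variance $u_i$. So this vector has the law of $\kappa\Delta$, jointly with $y^*$. On $v^\perp$, the matrix is an independent standard Gaussian. Its column space is therefore ideal.

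It remains to compare $\mathbb M(\cdot\mid w)$ with the law of $(OA^{(1)},A^{(2)})$ given $w$. We do this through two auxiliary laws for $(A,B,\hat U)$. Write $\hat w$ for the first column of $\hat U$, and $\varrho v$ for the first column of $B$, with $\|v\|=1$.

*The auxiliary laws.* Let $\mathbb N$ be the law generated in Step i). Define $\mathbb M$ as follows:

- Draw $\hat w\sim\mathcal N(0,I_n)$ and then $(A,v)\sim\mathbb M(\cdot\mid\hat w)$.
- Draw $\varrho$ uniformly from $[1,1+1/n]$.
- Given $A$, draw the remaining columns of $B$ and $\hat U$ as in Step i), or arbitrarily if $\Lambda$ is not positive definite.

Under $\mathbb M$ we have $\zeta\sim\mathcal N(0,\mathrm{diag}\,\omega)$, so Lemma 2 applies. Let $\varphi(\cdot\mid\zeta)$ be the density of a vector with independent $\mathcal N(\bar\tau\zeta_i/\sqrt{\omega_i},\tau^2)$ entries, $i\le n$.

Take as reference measures the standard Gaussian law for $A$, the uniform law for $v$, and Lebesgue measure for $(\varrho,\hat w)$. For $\varrho\in[1,1+1/n]$, the two densities of $(A,v,\varrho,\hat w)$ are
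$$\mathbb M:\quad n\prod_i\omega_i^{-1/2}\;e^{-v^\top A^\top TAv/2}\,\varphi(\hat w\mid Av),$$
$$\mathbb N:\quad e^{p/2+O(\log n)}\varrho^{p-1}(\det\Lambda)^{1/2}\,e^{-\varrho^2(p\beta+v^\top A^\top TAv)/2}\,\varphi(\hat w\mid\varrho Av).$$

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold, that $\|\hat w\|\le2\sqrt n$, and that
$$\|P_l\hat U_l\|\le\tfrac12(1+\bar\tau)\sqrt{n_l}\quad\text{for every }l.\tag{12}$$
On $\mathcal G$, replacing $\varrho$ by $1$ changes the second density by a bounded factor. The determinant estimate then gives
$$\mathbf 1_{\mathcal G}\,\mathbb M\le e^{\epsilon n}\,\mathbb N.\tag{13}$$

*The event $\mathcal G$ is likely.* We may assume that $\epsilon$ is small. Work under $\mathbb M$ and ignore exponentially unlikely events. The first column of $\omega_{(l)}^{-1/2}A_lB$ has squared norm $n_l+O(\epsilon n)$. Given $A$, the other columns are independent Gaussian vectors. By Lemma 2, their covariance has bounded norm and trace $n_l+O(\epsilon n)$. Standard Gaussian matrix bounds give
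$$\|\omega_{(l)}^{-1/2}A_lB\|^2\le n_l+O(\sqrt{nk}+\epsilon n).$$
The matrix $G_l$ in (5) is a standard Gaussian independent of $(A,B)$, up to a change of norm $O(n^{-1/2})$ caused by $\varrho$. So $\|P_lG_l\|\le4\sqrt k$. Since $\bar\tau<1$, (12) holds when $C_0$ is large. Thus $\mathbb M(\mathcal G^c)\le e^{-c_2n}$ for some $c_2=c_2(\epsilon)>0$.

*Fixing the block norms.* Let $R=(\|\hat w_l\|^2)_l$. Under $\mathbb M$, its density $\chi(R)$ is a product of chi-squared densities.

Under $\mathbb N$, given $A$, $B$ and all the $P_l\hat U_l$, the vectors $(I-P_l)\hat w_l$ are independent spherical Gaussians in their subspaces. Their directions are uniform, and $R$ has conditional density at most $1$ for large $n$.

Let $\mathbb N_R$ be the law of $(A,B,(P_l\hat U_l)_l,\hat w)$ obtained by rescaling these vectors so that the squared block norms equal a prescribed $R$. Outcomes for which this is impossible are discarded. On these variables, $\mathbb N\le\int\mathbb N_R\,dR$. So (13) gives, for almost every $R$,
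$$\mathbf 1_{\mathcal G}\,\mathbb M(\cdot\mid R)\le e^{\epsilon n}\chi(R)^{-1}\,\mathbf 1_{\mathcal G}\,\mathbb N_R.\tag{14}$$

*The rotation.* Now take $R=(\|w_l\|^2)_l$ for the actual $w$. If every $|R_l-n_l|/n$ is small and $C_0$ is large, then with probability at least $1/2$ given $w$, every $U_l$ has least singular value at least $\frac12(1+\bar\tau)\sqrt{n_l}$. Condition on Gram matrices $U_l^\top U_l$ with this property.

On $\mathcal G$, the square roots in (5) exist. The first column of $\tilde U_l$ is $P_l\hat w_l$ plus a uniformly directed orthogonal vector, and it has squared norm $R_l$. So on $\mathcal G$, Step i) generates exactly $\mathbb N_R$, with the first column of $\tilde U$ in the role of $\hat w$.

Given $w$ and the Gram matrices, the law of $U$ is invariant under block rotations that fix $w$. Hence $O$ is a uniformly random block rotation taking the first column of $\tilde U$ to $w$. Under $\mathbb M$, the law of $(A,v,\hat w)$ is invariant under simultaneous block rotations of $A^{(1)}$ and $\hat w$. The same random rotation therefore turns $\mathbb M(\cdot\mid R)$ into $\mathbb M(\cdot\mid w)$. Applying it to (14) gives
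$$\mathbb P_{\rm ideal}(\mathcal A\mid y^*,w)\le2e^{\epsilon n}\chi(R)^{-1}\,\mathbb P_{\rm Step\ i}(\mathcal A\mid y^*,w)+\mathbb M(\mathcal G^c\mid R).\tag{15}$$

*Averaging over $w$.* Given the tags, the $w_i$ are independent and uniformly sub-Gaussian, with second moment $1$. Put $\epsilon'=\min(\epsilon,c_2/2)$. Outside an exponentially unlikely event, $R$ is close enough to $(n_l)_l$ that (15) applies and $\chi(R)\ge e^{-\epsilon'n}$.

The Gaussian part of $w_i$ has variance bounded below, so $|\mathbb Ee^{\mathrm i\xi w_i^2}|\le(1+c\xi^2)^{-1/4}$. By Fourier inversion, the actual $R$ has density at most $1$ for large $n$. The last term of (15) therefore contributes at most $e^{\epsilon'n}\mathbb M(\mathcal G^c)\le e^{-c_2n/2}$. This proves the lemma with $3\epsilon$ in place of $\epsilon$. All constants depend on $p$ only through $\lim n/p$, so they do not depend on $t$. ∎

**Lemma 4 (Features).** *Let $(y^*,y,Z,\mathcal V)$ be as in Section 2.1, and form $X$ as in Step iii). There is a distribution of $(\mu,\Sigma)$ under which the law of $(y^*,y,X)$ in Section 2.1 is contiguous to the law so obtained.*

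*Proof.* Take a uniform orthonormal basis of $\mathcal V$ whose first vector is $Z/\|Z\|$. In this basis, $X$ is represented by an independent $p\times p$ matrix $N$ with density proportional to $|\det N|^{n-p-1}e^{-\mathrm{tr}(N^\top N)/2}$. Write
$$N=\begin{pmatrix}\xi&g^\top\\0&N'\end{pmatrix}O',\qquad\xi>0,$$
with $O'$ orthogonal and chosen uniformly subject to this form.

For a standard Gaussian $N$, the four factors are independent. The matrix $O'$ is uniform, $\xi\sim\chi_1$, and $N'$ is rotation invariant with Gram matrix $\mathrm{Wishart}_{p-1}(p)$. The determinant weight changes the last two laws to $\chi_{n-p}$ and $\mathrm{Wishart}_{p-1}(n-1)$. So $X$ has the law of $[\xi Z/\|Z\|,\,G]\,O'$ with $\xi\sim\chi_{n-p}$.

The matrix $[\xi Z/\sqrt n,\,G]\,O'$ is an instance of Section 2.1, with $(\mu,\Sigma)$ determined by $(\xi,O')$. Since $\|Z\|^2=n+O_P(\sqrt n)$, the log-likelihood ratio of the two scale factors given $Z$ is $O_P(1)$. ∎

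### A.1 Proof of Theorem 2

*Reduction to stable $\alpha$.* At the least fixed point, $(\alpha-1)D'(s_*)\le1$. Equality makes $\alpha-1$ a critical value of $s/D(s)$, so almost every $\alpha$ is stable by Sard's theorem.

For a general $\alpha$, choose a stable $\alpha'>\alpha$ whose fixed point $s'$ satisfies $\Pi(s',q)\le\Pi(s_*^+,q)+\delta/2$. Appending independent Gaussian features turns an instance with ratio $\alpha'$ into one with ratio $\alpha$. After renaming $\delta$, we may therefore assume that $\alpha$ is stable and replace $s_*^+$ by $s_*$.

Use the distribution of Lemma 4, and let $\mathcal W$ be the event (8). Pass to a subsequence along which its probability is bounded below. We compare four experiments, each ending with Step iii):

- $\mathbb P_0$: $(y^*,y,Z,\mathcal V)$ is drawn as in Section 2.1.
- $\mathbb P_1$: $(y^*,y,Z,r,o)$ follows the score model, and $\mathcal V\sim\mathcal K(y,Z,r)$.
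- $\mathbb P_2$: Step ii) is applied to an ideal $\mathcal S$.
- $\mathbb P_3$: the whole reduction is applied to a clustering instance.

The bounds of Lemmas 1 and 3 extend from events to $[0,1]$-valued functions, so they survive further random processing.

*From $\mathbb P_0$ to $\mathbb P_1$.* By Lemma 4, $\mathbb P_0(\mathcal W)$ is bounded below. By Lemma 1(b) and (c), $\mathbb P_1(\mathcal W)\ge e^{-o(n)}$ for every fixed $t$.

*From $\mathbb P_1$ to $\mathbb P_2$.* Given $m$, the pair $(y,o)$ is independent of $y^*$. So $(y^*,y,o,r)$ has the same law in both experiments, and we condition on it. Under $\mathbb P_1$ we then have $Z\sim\mathcal N(hy^*+\Gamma o,\Gamma I)$, and its projections onto $E_1,\dots,E_t,K^\perp$ are independent.

Put $\delta_t=M(s_{t-1})-M(s_*)$, which is positive and tends to zero as $t\to\infty$. Since $\eta_{s_{t-1}}(y,o_{t-1})\in K$, outside an exponentially unlikely event we have $\|o\|^2=O(n)$ and
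$$\|P_K^\perp\eta\|^2\le\|\eta-\eta_{s_{t-1}}(y,o_{t-1})\|^2\le2\delta_tn.$$

The line through $P_{E_j}Z$ has density $O(\sqrt n)$ relative to a uniform line. The only other difference between the experiments is that $\mathbb P_2$ uses $P_K^\perp\Delta=P_K^\perp Z-P_K^\perp\eta$ in place of $P_K^\perp Z$. This is a Gaussian shift, so Cauchy–Schwarz gives
$$\mathbb P_1(\mathcal W\mid y^*,y,o,r)\le(Cn)^{t/2}e^{\delta_tn/\Gamma}\,\mathbb P_2(\mathcal W\mid y^*,y,o,r)^{1/2}.$$
Averaging and using Jensen's inequality yields
$$\mathbb P_2(\mathcal W)\ge e^{-2\delta_tn/\Gamma-o(n)}.\tag{16}$$

*From selection to advantage.* Put $\nu=(1-\theta)/(\theta-q)\ge0$ and $\Phi(x)=1-x-\nu(x-q)$. Then $\Phi$ is positive exactly below $\theta$, and $\mathbb E[\Phi(\ell)_+]=\Pi(s_*,q)$. On $\mathcal W$,
$$\sum_{i\in\hat{\mathcal C}}\Phi\Big(\frac{1-y_iy_i^*}2\Big)\ge n(\Pi(s_*,q)+\delta).$$
By Hoeffding's inequality, outside an event of probability $e^{-c_3n}$ with $c_3>0$ independent of $t$,
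$$\sum_{i\in\hat{\mathcal C}}\Phi\Big(\frac{1-y_im_i}2\Big)\le\sum_{i\le n}\Phi(\ell_i)_+\le n(\Pi(s_*,q)+\delta/2).$$
Subtracting shows that $\hat y$ has advantage $\delta_0=\delta/(1+\nu)$. Call this event $\mathcal W'$.

*From $\mathbb P_2$ to $\mathbb P_3$.* Lemma 3 gives
$$\mathbb P_2(\mathcal W)-e^{-c_3n}\le\mathbb P_2(\mathcal W')\le e^{\epsilon n}\mathbb P_3(\mathcal W')+e^{-c_\epsilon n}.$$
Choose $t$ with $2\delta_t/\Gamma<\min(\epsilon,c_\epsilon,c_3)$. By (16), $\mathbb P_3(\mathcal W')\ge e^{-2\epsilon n}$ for large $n$ in the subsequence. The tag law, $C_0$ and $\delta_0$ do not depend on $\epsilon$, and the three steps take polynomial time. ∎

## Appendix B: FSR Control and Power Theorem

### B.1 Proof of Theorem 1

Apply (10) to the single vector $y$. It gives
$$o^\circ\approx(\alpha-1)\mathbb E[yz]\,Z+\sqrt{(\alpha-1)(1-\mathbb E[yz]^2)}\;g.$$
The right side has entries $Ly^*+L'g'$, where $L=(\alpha-1)a^2\mathbb E[yy^*]>0$ and $g'$ is independent of the labels.

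The function $\mathbb E|x+g|/\sqrt{1+x^2}$ is strictly increasing for $x>0$. Indeed, its derivative has the sign of $\int_0^xe^{-\xi^2/2}d\xi-xe^{-x^2/2}$. So the estimate of $L$ is consistent, and hence so are all the estimates in step 2.

The function $\eta_s$ is Lipschitz in $o$. An $o(1)$ change in the parameters changes it by at most $o(1)(1+|o|)$. Since $\|H\|=1$, Lemma 1(a) and induction give $\hat o_t\approx s_tZ+\sqrt{s_t}\,g$, with $g$ independent of $(y^*,y,Z)$.

The empirical law of $(\hat\ell_i,\mathbf 1\{y_i\ne y_i^*\})$ therefore converges to the law of $(\ell,\mathbf 1\{y\ne y^*\})$. The function $x\mapsto\mathbb E[(\ell-q)\mathbf 1\{\ell\le x\}]$ is continuous, negative on $(0,\theta)$, and positive on $(\theta,1]$. So the empirical cutoff tends to $\theta$. Because $\ell$ is the conditional probability of a wrong label, $\mathrm{Pow}\to\Pi(s_t,q)$ and $\mathrm{FSP}\to\mathbb E[\ell\mid\ell\le\theta]\le q$. ∎

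## Appendix C: More Results

### C.1 Proof of Theorem 3

Put $x=sa^2/(1+s\sigma^2)$, so that $ho$ has the law of $xy^*+\sqrt x\,g$. The identity $\Gamma+h^2/(1+x)=1/(1+s)$ gives
$$D(s)=\frac{(1+s)h^2}{M(s)}\Big(\mathbb Em_s^2-\frac x{1+x}\Big).$$
With $\bar m=\tanh(ho)$, Bayes' rule gives $m_s=(\bar m+\lambda y)/(1+\lambda y\bar m)$. Hence
$$\mathbb Em_s^2=\mathbb E\bar m^2+\lambda^2\,\mathbb E\frac{(1-\bar m^2)^2}{1-\lambda^2\bar m^2},$$
$$\mathbb E\bar m^2=\mathbb E\tanh(x+\sqrt x\,g)=x-x^2+\tfrac53x^3+O(x^4).$$
As $(s,\lambda)\to0$, we conclude that
$$D(s)=(1+o(1))\big(a^2\lambda^2+\tfrac23a^8s^3\big).\tag{17}$$
The minimum of $a^2\lambda^2/s+\frac23a^8s^2$ is $1/\alpha_c$. It is attained at $s^\circ=(3\lambda^2/4)^{1/3}/a^2$.

In case 1, (17) gives a constant $\bar s>0$ such that $(\alpha-1)D(s)>s$ on $[0,\bar s]$ for all small $\lambda$. So $s_*\ge(\alpha-1)D(\bar s)\to\infty$. Both $\ell$ and its oracle version then converge in law to $(1-y\tanh(az/\sigma^2))/2$, where $y$ is an independent fair sign. This law has no atoms and has full support. The two powers therefore have the same positive limit.

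In case 2, take $\alpha'=(1-\delta/2)\alpha_c$. Then $(\alpha'-1)D(s^\circ)<s^\circ$ for small $\lambda$, so $s_*^+\le s^\circ\to0$ and $\mathbb E|\ell-1/2|\to0$. The definition of $\theta$ gives $(1/2-q)\,\mathbb P(\ell\le\theta)\le\mathbb E|\ell-1/2|$, so the power tends to zero. ∎

### C.2 Proof of Proposition 1

Let $\mathsf H_j$ be the orthonormal Hermite polynomials, and put $\mathsf a_j=\mathbb E\big[\mathbb E[\mathsf H_j(w)\mid m,b]^2\big]$. Then $\mathsf a_0=1$ and $\mathsf a_1=\mathsf a_2=0$. The $\mathsf a_j$ are bounded, by Cramér's inequality $|\mathsf H_j(x)|\le Ce^{x^2/4}$.

Let $\xi$ be the inner product of two independent uniform unit vectors in $\mathbb R^k$. By the Hermite expansion, the squared norm in question is the expectation of the part of $(\sum_j\mathsf a_j\xi^j)^n$ of degree at most $\epsilon n$.

For a small constant $\xi_0$, this part is at most $e^{Cn|\xi|^3}\le e^{k\xi^2/8}$ on $\{|\xi|\le\xi_0\}$. The last variable is uniformly integrable, and $n|\xi|^3\to0$ in probability. So this region contributes at most $1+o(1)$.

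The complement has probability at most $2e^{-k\xi_0^2/2}$. There the polynomial is at most $\xi_1^{-\epsilon n}e^{Cn\xi_1^3}$ for every $\xi_1\in(0,1/2]$. Choosing first $\xi_1$ and then $\epsilon$ small makes this contribution $o(1)$. The norm is at least $1$, which finishes the proof. ∎

### C.3 Proof of Proposition 2

We may assume that $\sigma$ is small. For fixed $\xi\in\{\pm1\}^n$,
$$\frac{\|(I-H)\xi\|^2}{\|P_Z^\perp\xi\|^2}\sim\mathrm{Beta}\Big(\frac{n-p}2,\frac{p-1}2\Big).$$
For $\alpha\ge2$, this ratio is below a small absolute constant with probability at most $3^{-n}$. With probability tending to one, it therefore exceeds that constant for all $\xi$.

Let $\hat\xi$ minimize $\|(I-H)\xi\|$ over $\{\pm1\}^n$. Since $\|(I-H)y^*\|\le\|y^*-aZ\|=(\sigma+o_P(1))\sqrt n$, the vector $\hat\xi$ lies within $O(\sigma\sqrt n)$ of a multiple of $Z$, and hence of a multiple of $y^*$. It thus differs from one of $\pm y^*$ in $O(\sigma^2n)$ places.

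Given $(X,y^*)$, the inner product $\langle\hat\xi,y\rangle$ equals $\lambda\langle\hat\xi,y^*\rangle+O_P(\sqrt n)$, which identifies the correct sign. Selecting the samples whose labels agree with the correctly signed $\hat\xi$ proves the claim. ∎
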